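\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Rr}{\mathbb R}
\newcommand{\cb}{\mathcal B}
\newcommand{\cd}{\mathcal D}
\newcommand{\ce}{\mathcal E}
\newcommand{\cg}{\mathcal G}
\newcommand{\cl}{\mathcal L}
\newcommand{\cs}{\mathcal S}
\newcommand{\D}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}

\title{Optimal emulation of stochastic simulators with smooth trajectories:\\ the value of replications and of seed control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Emulators of stochastic simulators are trained on single runs, on replicated runs, or on runs that share a random seed. In this paper, we determine what each kind of data is worth for learning the whole response distribution. We consider scalar simulators on $[0,1]^M$ whose trajectories lie in a H\"older ball of known order $s$, or are bounded polynomials of fixed degree. No shape is imposed on the response distribution, and the error is the integrated Wasserstein distance of order one. For $N$ runs with independent seeds at no more than $n$ distinct inputs, possibly chosen sequentially, the minimax error is $N^{-\alpha}+n^{-\beta}$ up to logarithmic factors, with explicit exponents for all $s$ and $M$. Thus replications never improve the minimax exponent. They leave it unchanged up to $N^{1-\alpha/\beta}$ replications per input and worsen it beyond. In several dimensions, smoothness eventually stops delivering the regression rate: for polynomial trajectories, $\alpha=(M+2)/(4M+2)$ and $\beta=1/2+1/M$. With seed control, the optimal exponent becomes $\min\{1/2,s/(s+M)\}$, and $1/2$ for polynomials. The cost is measured in simulator runs only.
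\end{abstract}

\section{Introduction}
\label{sec:intro}
Many computational models return a different output each time they are run. Such a \emph{stochastic simulator} is a map
\begin{equation}\label{eq:sim}
\mathcal M:\cd\times\Omega\to\Rr,\qquad (x,\omega)\mapsto\mathcal M(x,\omega),
\end{equation}
where $x$ collects the inputs and $\omega$ is the internal randomness, in practice a seed. An emulator has to predict the distribution of $\mathcal M(x,\cdot)$ at every $x$ from a limited number of runs.

Zhu and Sudret \cite{ZS21} sort the existing emulators into three classes according to the data they need. The \emph{random field approach} freezes the seed and evaluates the resulting trajectory $\mathcal M(\cdot,\omega)$ at many inputs \cite{Azzi,Luthen}. The \emph{replication-based approach} repeats the simulation at each design point and then interpolates the local distributions \cite{ZS20}. The \emph{statistical approach} needs one run per input only. The generalized lambda model of \cite{ZS21} belongs to the last class. Its authors prove consistency within their parametric family, and they observe numerically that replications bring no clear gain at a fixed budget and can do harm. This leaves open whether the observation is a feature of their estimator or of the problem, and how much is lost by giving up the seed. A recent review \cite{Review} still counts the allocation between exploration and replication among the research priorities of the field.

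Much is known when only the mean response is wanted. The optimal regression rate for $M$ inputs and smoothness $s$ is $N^{-s/(2s+M)}$ \cite{Stone}, and multilevel Monte Carlo improves on it when the random variable can be held fixed \cite{HS}. Replications and common random numbers have also been studied in detail for Gaussian process models \cite{Binois,WH,CAN}.

Less is known for the whole distribution. If the response law is H\"older continuous of order $s\le1$ in the Wasserstein distance, the rate $N^{-s/(2s+M)}$ remains optimal for independent, identically distributed (i.i.d.) data \cite{DMP,PMK}. These works contain the upper bound below for $s\le1$ without replications. The closest result with replications that we know is due to Yao et al.\ \cite{Yao}. They consider a diffusion-like process indexed by a single input, time, and bound from above the error on its Gaussian-blurred marginals in terms of the number and size of the snapshots. Affine trajectories correspond to random coefficient regression, where the usual target is the density of the coefficients \cite{HM}.

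In the present contribution, we compare the three kinds of data under one assumption: the trajectories of \eqref{eq:sim} are uniformly bounded and uniformly smooth in $x$. For scalar responses and the integrated Wasserstein distance of order one, we obtain upper and lower bounds that match up to logarithmic factors. They cover every smoothness, every input dimension and every number of replications, as well as seed control. The lower bounds hold for all sequential designs.

The setting is described in Section~\ref{sec:set} and the results are stated in Section~\ref{sec:res}. Section~\ref{sec:emu} constructs the emulators. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:con} discusses the limitations. The proofs are in the Appendix.

\section{Simulators with smooth trajectories}
\label{sec:set}
\subsection{Formulation}
Let $\cd=[0,1]^M$. For $0<s<\infty$, put $k=\lceil s\rceil-1$. Let $\cb$ be the set of functions $g$ on $\cd$ whose partial derivatives of orders $0,\dots,k$ are bounded by $1$, and whose derivatives of order $k$ are H\"older continuous with exponent $s-k$ and constant $1$ for the maximum norm on $\cd$. We use the label $s=\infty$ for the case where $\cb$ is the set of polynomials of total degree at most $k$ that are bounded by $1$ on $\cd$, for a fixed $k\ge1$. Throughout,
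\[
t=M/s .
\]
For $s=\infty$, we read $t=0$, $1/t=\infty$ and $s/(2s+M)=1/2$.

We identify a simulator with the law $\pi$ of its trajectory $g=\mathcal M(\cdot,\omega)$, and denote by $\cs$ the set of all Borel probability measures on $\cb$. The target is the response distribution function
\[
F(x,y)=\pi\{g:g(x)\le y\}.
\]
Nothing is assumed about the dependence on $\omega$, so the response may be multimodal, discrete or singular. For $\Lambda\ge4$, we denote by $\cs_\Lambda\subset\cs$ the simulators whose response has, at every $x$, a density with values in $[1/\Lambda,\Lambda]$ on $[-1,1]$.

\subsection{Sampling strategies}
Let $g_1,g_2,\dots$ be i.i.d.\ with law $\pi$, where $g_j$ is the trajectory attached to seed number $j$. At run $i=1,\dots,N$, a \emph{strategy with seed control} chooses an input $x_i$ and a seed $j_i$, and observes $g_{j_i}(x_i)$. The choice may depend measurably on the past observations and on auxiliary randomness. A \emph{strategy with independent seeds} must take $j_i=i$. It is free to replicate, that is, to choose the same input several times. At the end, the strategy returns a measurable family $\hat F(x,\cdot)$ of distribution functions on $[-1,1]$.

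\subsection{Error measures}
Let $Q(x,\cdot)$ and $\hat Q(x,\cdot)$ be the true and emulated quantile functions. Our main error measure is the integrated Wasserstein distance of order one,
\[
\varepsilon_1=\int_\cd\int_0^1|Q-\hat Q|\D u\D x=\int_\cd\int_{-1}^1|F-\hat F|\D y\D x .
\]
We also consider the normalized distance of order two used in \cite{ZS21},
\[
\varepsilon_2=\int_\cd\frac1{\sigma(x)}\Big(\int_0^1(Q-\hat Q)^2\D u\Big)^{1/2}\D x,
\]
where $\sigma(x)$ is the standard deviation of the response. Since $\sigma\le1$, we have $\varepsilon_2\ge\varepsilon_1$.

Let $\ce(N,n)$ be the infimum of $\sup_{\pi\in\cs}\E\varepsilon_1$ over the strategies with independent seeds that make $N$ runs at no more than $n$ distinct inputs. Thus $\ce(N,N)$ is the optimum over all strategies with independent seeds. Let $\ce_{\rm seed}(N)$ be the same infimum over all strategies with seed control.

Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $M,s,k$ and, where relevant, $\Lambda$. We write $A\lessapprox A'$ for $A\le C(\log N)^CA'$, and always assume $N\ge3$.

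\section{Optimal convergence rates}
\label{sec:res}
\subsection{Effect of replications}
For $s\le M/2$, that is $t\ge2$, define
\[
\alpha=\frac1{2+t},\qquad\beta=\frac1t .
\]
For $s>M/2$, that is $t<2$, define
\begin{equation}\label{eq:ab}
\alpha=\min\Big\{\frac1{2+t},\ \frac{M+2-t}{2(2M+1-t)}\Big\},\qquad
\beta=\min\Big\{\frac1t,\ \frac{M+2-t}{2M}\Big\}.
\end{equation}

\begin{theorem}\label{thm:rep}
For all $M\ge1$, $s\in(0,\infty]$ and $1\le n\le N$,
\[
N^{-\alpha}+(n\log^3N)^{-\beta}\ \lesssim\ \ce(N,n)\ \lessapprox\ N^{-\alpha}+n^{-\beta}.
\]
The upper bound is attained with $n$ i.i.d.\ uniform design points, each replicated $R=\lfloor N/n\rfloor$ times.
\end{theorem}

Because $\beta\ge\alpha$, a random design without replications is optimal up to logarithmic factors. No sequential allocation of replications can improve its exponent. With $R\asymp N^\varrho$ replications per point, the best possible exponent is $\min\{\alpha,(1-\varrho)\beta\}$. Replications are therefore harmless exactly when
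\begin{equation}\label{eq:thr}
\varrho\le1-\alpha/\beta .
\end{equation}

The first entries of \eqref{eq:ab} are the familiar exponents of regression and of interpolation. The second entries come from the need to learn a distribution. Solving a quadratic inequality in $t$ shows that $\alpha$ is strictly below the regression exponent if and only if $M\ge2$ and
\begin{equation}\label{eq:sM}
s>\frac{M\big(M+2+\sqrt{(M-2)^2+8}\,\big)}{4(M-1)} .
\end{equation}
Similarly, $\beta<s/M$ if and only if $s>\max\{1,M/2\}$.

\begin{remark}
The reason for the second entries is that trajectories can cross. A bundle of parallel trajectories can carry a pattern of width $\delta$ in the response density. Bundles with many different slopes produce an interference pattern that varies on the scale $\delta$ in every input, although each trajectory is smooth. This is the construction of Appendix~\ref{app:low}.
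\end{remark}

\subsection{Effect of seed control}
\begin{theorem}\label{thm:seed}
Let $M\ge1$, $s\in(0,\infty]$ and $\zeta=\min\{1/2,\,1/(1+t)\}$.
\begin{enumerate}
\item[(i)] If $s\ne M$, then $\ce_{\rm seed}(N)\asymp N^{-\zeta}$. If $s=M$, then $N^{-1/2}\lesssim\ce_{\rm seed}(N)\lesssim N^{-1/2}\log N$.
\item[(ii)] If $s<\infty$, every strategy that uses at most $m$ seeds and at most $n$ distinct inputs satisfies $\sup_{\pi\in\cs}\E\varepsilon_1\gtrsim m^{-1/2}+n^{-s/M}$.
\end{enumerate}
\end{theorem}

We have $\zeta>\alpha$ except when $M=1$ and $s=\infty$. In all other cases, access to the seed is worth a power of $N$. The way the seeds are used matters, however. If $m$ trajectories are evaluated on a common design of $n$ points, then $mn=N$, and (ii) gives an error of at least $cN^{-s/(2s+M)}$. Whenever $\alpha=s/(2s+M)$, this layout has no better exponent than single runs.

\subsection{Normalized Wasserstein distance}
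The exponents are not caused by singular response distributions.

\begin{theorem}\label{thm:w2}
Fix $\Lambda\ge4$. Replace $\cs$ by $\cs_\Lambda$, and use either $\varepsilon_1$ or $\varepsilon_2$. Then Theorem~\ref{thm:seed} and the lower bound of Theorem~\ref{thm:rep} remain valid. The upper bound of Theorem~\ref{thm:rep} remains valid for all $n$ with $\varepsilon_1$, and for $n=N$ with $\varepsilon_2$.
\end{theorem}

\section{Multiscale emulators}
\label{sec:emu}
\subsection{Introduction}
Each emulator first computes an estimate $\tilde F$ of $F$ that need not be monotone in $y$. It then returns the distributions with quantile functions
\begin{equation}\label{eq:rearr}
\hat Q(x,u)=-1+\int_{-1}^1\one\{\tilde F(x,y)<u\}\D y .
\end{equation}

In Sections~4.1--\ref{sec:trunc}, the design points $X_1,\dots,X_n$ are i.i.d.\ uniform, and $Y_{i,1},\dots,Y_{i,R}$ are the responses at $X_i$. Note that $nR\ge N/2$. Let $\varphi_\delta$ be the centered normal density with standard deviation $\delta$, and $\Phi$ the standard normal distribution function. All convolutions act on $y$. With $\delta_l=2^{-l}$ and $L=\lceil\log_2N\rceil$, we write
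\begin{equation}\label{eq:tel}
F*\varphi_{\delta_L}=\sum_{l=0}^Lu_l,\qquad u_0=F*\varphi_1,\qquad u_l=F*(\varphi_{\delta_l}-\varphi_{2\delta_l})\quad(l\ge1).
\end{equation}
Each term has two representations. The first is a conditional mean:
\begin{equation}\label{eq:A}
u_l(x,\cdot)=\E A_l(g(x)),\qquad A_l(z)=\Phi\Big(\frac{\cdot-z}{\delta_l}\Big)-\one\{l\ge1\}\,\Phi\Big(\frac{\cdot-z}{2\delta_l}\Big).
\end{equation}
The second involves the smoothed density $f^\pi_\delta(x,y)=\int\varphi_\delta(y-g(x))\,\pi(\mathrm dg)$:
\begin{equation}\label{eq:W}
u_l=f^\pi_{\delta_l}*W_l,\qquad W_0=\one_{[0,\infty)},\qquad W_l=W_0-W_0*\varphi_{\sqrt3\delta_l}\quad(l\ge1).
\end{equation}
For $l\ge1$, we have $\|W_l\|_{L^1(\Rr)}\le2\delta_l$. We use \eqref{eq:A} at coarse scales and \eqref{eq:W} at fine scales.

\subsection{Estimation of the coarse scales}
\label{sec:coarse}
Given $h\in(0,1]$, divide $\cd$ into cubes of side $1/\lceil1/h\rceil$. Put $d=\lceil\log N\rceil$. Let $V$ be the space of functions that are, on each cube, polynomials of degree at most $kd$ in each variable. Let $e(x)$ be the vector of its orthonormal basis of tensorized Legendre polynomials, each supported on one cube. Set $\hat G=n^{-1}\sum_ie(X_i)e(X_i)^T$. If the spectral norm of $\hat G-\mathrm{Id}$ is at most $1/2$, we take the least-squares estimate
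\begin{equation}\label{eq:LS}
\hat u_l(x,\cdot)=\sum_{i=1}^n\frac{w_i(x)}R\sum_{j=1}^RA_l(Y_{i,j}),\qquad w_i(x)=\frac1n\,e(x)^T\hat G^{-1}e(X_i).
\end{equation}
Otherwise we take $\hat u_l=0$.

\subsection{Estimation of the fine scales}
\label{sec:fine}
When $\delta$ is below the spacing of the design, $f_\delta^\pi$ cannot be interpolated locally. We fit a mixture of trajectories instead, in two steps.

For $j\ge0$, the set $\cb$ has a $2^{-j}$-net $\cg_j\subset\cb$ in the supremum norm with
\[
\log|\cg_j|\le H_j:=C(j+1)2^{jt}.
\]
This is \cite[Theorem 2.7.1]{VW} for $s<\infty$, and the volume bound in finite dimension for $s=\infty$. We take $\cg_0=\{0\}$ and give each element of $\cg_j$ a parent in $\cg_{j-1}$ at distance at most $2^{1-j}$. The nets then form a tree. We fix $\delta\in\{\delta_0,\dots,\delta_L\}$ and put $r_j=\min\{1,2^{-j}/\delta\}$.

\paragraph{Likelihood step.} Suppose that $K\le N$ input--response pairs $(x_i,y_i)$ are given. Let $q(y)=e^{-|y|}/2$. Draw independent variables $Z_i$ with densities $\frac12\varphi_\delta(\cdot-y_i)+\frac12q$. Given $x_i$, the density of $Z_i$ is $p^\pi(x_i,\cdot)$, where
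\[
p^\pi=(f^\pi_\delta+q)/2 .
\]
Let $J$ be the smallest integer with $2^{-J}\le(\delta/K)^{1/(2+t)}$. The \emph{likelihood estimate} $\hat\pi$ maximizes $\sum_i\log p^{\pi'}(x_i,Z_i)$ over the probability vectors $\pi'$ on $\cg_J$. The maximizers form a compact convex set, and we select the one of least Euclidean norm. Hence $\hat\pi$ does not depend on the order of the data.

\paragraph{Extrapolation step.} With replications, our analysis of the likelihood step controls the error at the design points only. To reach the other inputs, Algorithm~\ref{alg} visits the design points one at a time and predicts each before using its data. It runs exponential weights along a tree of nets, a device from online learning \cite{CL99,GG}, and averages the predictions as in \cite{CCG}.

Choose $J^*\ge0$ with $2^{-J^*}\asymp n^{-1/t}$ if $t\ge2$, and $2^{-J^*}\asymp1/N$ if $t<2$. Keep the elements of $\cg_{J^*}$ as leaves, together with their ancestors. Each internal node holds a probability vector on its children, which is initially uniform. For a node $v$, let $\pi^v_i$ be the law of the leaf reached by descending from $v$ according to the vectors held at the start of round $i$. Let $\pi_i$ be this law for the root.

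\begin{algorithm}[ht]
\caption{Extrapolation of the smoothed density at scale $\delta$}
\label{alg}
\begin{algorithmic}[1]
\FOR{$i\gets1,\dots,n$}
\STATE $\hat\pi_i\gets$ likelihood estimate from the $iR$ runs at $X_1,\dots,X_i$
\STATE $T_i(y)\gets\operatorname{sign}\big(f_\delta^{\pi_i}(X_i,y)-f_\delta^{\hat\pi_i}(X_i,y)\big)$
\STATE $\cl_i(g)\gets\int T_i(y)\,\varphi_\delta(y-g(X_i))\D y$
\STATE For each node $v$ of level $j\ge1$, multiply its weight by $\exp(-\lambda_j\int\cl_i\D\pi_i^v)$, where $\lambda_j=\sqrt{8H_j/n}/(8r_j)$, and renormalize among siblings
\ENDFOR
\STATE Output: $\bar f_\delta=n^{-1}\sum_{i=1}^nf_\delta^{\pi_i}$
\end{algorithmic}
\end{algorithm}

The fine-scale estimate is $\hat u_l=\bar f_{\delta_l}*W_l$.

\subsection{Choice of the scales}
\label{sec:trunc}
If $t\ge2$, we use the fine-scale estimate at all levels. If $t<2$, we put
\begin{equation}\label{eq:dstar}
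h_n=C_1n^{-1/M}\log^3N,\qquad\delta_*=\max\big\{N^{-1/(2M+1-t)},\ h_n/c_0\big\},
\end{equation}
with the constants $c_0\le1\le C_1$ of Lemma~\ref{lem:coarse}. We use the fine-scale estimate when $\delta_l<\delta_*$. When $\delta_l\ge\delta_*$, we use \eqref{eq:LS} with
\begin{equation}\label{eq:h}
h=\min\big\{c_0\delta_l,\ \max\{h_n,N^{-1/(2s+M)}\}\big\}.
\end{equation}
In both cases, $\tilde F=\sum_{l=0}^L\hat u_l$.

\subsection{Fitting with seed control}
\label{sec:ml}
With seed control, we apply the multilevel method of Heinrich and Sindambiwe \cite{HS} to indicator functions; see also \cite{GNR} for multilevel estimates of a single distribution function. Let $I_jg$ be the piecewise tensor Lagrange interpolant of $g$, of degree $k$ in each variable, on cubes of side $2^{-j}$. It costs at most $(k+1)^M2^{jM}$ runs with one seed, and $\|g-I_jg\|_\infty\lesssim2^{-js}$ on $\cb$. Using distinct seeds $g_{j,i}$, we set
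\begin{equation}\label{eq:ML}
\tilde F(x,y)=\sum_{j=0}^{L'}\frac1{m_j}\sum_{i=1}^{m_j}\big(\one\{I_jg_{j,i}(x)\le y\}-\one\{I_{j-1}g_{j,i}(x)\le y\}\big),
\end{equation}
where the second indicator is omitted for $j=0$. For $s<\infty$, we choose
\[
2^{L'}\asymp N^{1/(s+M)},\qquad\Sigma=\sum_{j=0}^{L'}2^{j(M-s)/2},\qquad m_j=\Big\lfloor\frac{N\,2^{-j(M+s)/2}}{2(k+1)^M\,\Sigma}\Big\rfloor .
\]
For $s=\infty$, we have $I_0g=g$, and we take $L'=0$ and $m_0=\lfloor N/(k+1)^M\rfloor$. In both cases at most $N$ runs are used.

\section{Application examples}
\label{sec:ex}
\subsection{Example 1: polynomial chaos with random coefficients}
Let $\mathcal M(x,\omega)$ be a polynomial in $x$ of degree at most $k$, bounded by $1$, whose coefficients have an arbitrary joint law. Its mean is a polynomial and can be learned at the rate $N^{-1/2}$. For the distribution, Theorem~\ref{thm:rep} gives, up to logarithmic factors, the minimax error
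\[
N^{-\frac{M+2}{4M+2}}+n^{-\frac12-\frac1M}.
\]
The lower bound already holds for affine trajectories. An accuracy $\epsilon$ thus requires about $\epsilon^{-(4M+2)/(M+2)}$ runs with independent seeds, spread over at least about $\epsilon^{-2M/(M+2)}$ distinct inputs. With seed control, it requires $\epsilon^{-2}$ runs. In high dimension, giving up the seed nearly doubles the exponent of the cost. This exponent nevertheless stays below $4$ for every $M$, without any parametric assumption on the response.

\subsection{Example 2: five-dimensional simulators}
Table~\ref{tab} lists the exponents for $M=5$. The threshold \eqref{eq:sM} is approximately $3.48$. For $s=5$, for instance, about $\sqrt N$ replications per point can be afforded, and seed control raises the exponent from $3/10$ to $1/2$.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
Smoothness $s$&$1$&$2$&$3$&$5$&$\infty$\\
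\midrule
Regression, $s/(2s+M)$&$1/7$&$2/9$&$3/11$&$1/3$&$1/2$\\
Independent seeds, $\alpha$&$1/7$&$2/9$&$3/11$&$3/10$&$7/22$\\
Distinct inputs, $\beta$&$1/5$&$2/5$&$8/15$&$3/5$&$7/10$\\
Replication limit, $1-\alpha/\beta$&$2/7$&$4/9$&$43/88$&$1/2$&$6/11$\\
Seed control, $\zeta$&$1/6$&$2/7$&$3/8$&$1/2$&$1/2$\\
\bottomrule
\end{tabular}
\caption{Optimal exponents for $M=5$.}
\label{tab}
\end{table}

\section{Conclusions}
\label{sec:con}
This paper determines, up to logarithmic factors, the number of runs needed to emulate a scalar simulator with bounded smooth trajectories in the error $\varepsilon_1$. In this minimax setting, the observation of Zhu and Sudret about replications is a property of the problem. Replications cannot improve the optimal exponent, and beyond the limit \eqref{eq:thr} no estimator can preserve it. Seed control improves the exponent in all cases but one.

The results have several limitations. They concern worst-case exponents, so they leave room for replications to improve constants or to help on a particular simulator. The constants depend on the dimension, and the smoothness is taken as known. The nets of Section~\ref{sec:fine} can be exponentially large, and we make no claim about fitting time. Finally, our upper bounds for $\varepsilon_2$ need two-sided density bounds and do not cover replicated designs.

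\appendix
\section{Appendix}
We write $\|\cdot\|_r$ for the $L^r$ norm on $\cd\times[-1,1]$. We call $r$ \emph{admissible} if $r=1$, or if $r=2$ and $\pi\in\cs_\Lambda$.

\subsection{Upper bounds}
\label{app:up}

\begin{lemma}\label{lem:red}
\begin{enumerate}
\item[(i)] The emulator \eqref{eq:rearr} satisfies $\varepsilon_r\lesssim\|\tilde F-F\|_r$ for admissible $r$.
\item[(ii)] Let $Y'$ be a random variable with distribution function $F'$ and $|Y'-g(x)|\le\eta$ almost surely. Then $\|F'-F(x,\cdot)\|_{L^r(\Rr)}\lesssim\eta$ for admissible $r$. In particular, $\|F*\varphi_\delta-F\|_r\lesssim\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) On $(-1,1)$, the function $\hat F(x,\cdot)$ is the increasing rearrangement of $\tilde F(x,\cdot)$ clipped to $[0,1]$. Rearrangement does not increase the $L^r$ distance to a nondecreasing function \cite{CFG}. Hence $\|\hat F-F\|_r\le\|\tilde F-F\|_r$, which settles $r=1$.

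For $r=2$, fix $x$ and let $\mathcal A\subset[-1,1]\times[0,1]$ be the region between the graphs of $F$ and $\hat F$. The lower density bound gives $|y-Q(u)|\le\Lambda|F(y)-u|$. Therefore
\[
\int_0^1(Q-\hat Q)^2\D u=2\iint_{\mathcal A}|y-Q(u)|\le2\Lambda\iint_{\mathcal A}|F(y)-u|=\Lambda\int_{-1}^1(F-\hat F)^2\D y .
\]
We conclude with $\sigma^2(x)\ge2/(3\Lambda)$ and Jensen's inequality in $x$.

(ii) The $L^1$ distance is a Wasserstein distance, so it is at most $\eta$. If the density is bounded by $\Lambda$, the supremum distance is at most $\Lambda\eta$, and so the $L^2$ distance is at most $\sqrt\Lambda\,\eta$. The last claim follows by averaging over translations.
\end{proof}

\begin{lemma}\label{lem:coarse}
There are constants $c_0\le1\le C_1$ with the following property. If $h_n\le h\le c_0\delta_l$, with $h_n$ as in \eqref{eq:dstar}, then the estimate \eqref{eq:LS} satisfies, for admissible $r$,
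\[
\E\|\hat u_l-u_l\|_r\lessapprox h^s+\frac1N+\Big(\frac{\delta_l}{Nh^M}\Big)^{1/2}.
\]
The term $h^s$ is absent for $s=\infty$.
\end{lemma}
\begin{proof}
Write $\delta=\delta_l$ and $A=A_l$. The side of the cubes lies in $[h/2,h]$, so we may assume that it equals $h$.

\emph{Weights.} We have $\kappa:=\sup_x|e(x)|^2=h^{-M}(kd+1)^{2M}$, and $\dim V\le\kappa$. By \cite[Theorem 1]{CDL}, the probability that $\|\hat G-\mathrm{Id}\|>1/2$ is at most $2\dim V\exp(-cn/\kappa)$. For $C_1$ large, this is at most $1/N$. As $|u_l|\le1$, that event contributes $O(1/N)$ to the error.

On its complement, $\sum_iw_i(x)v(X_i)=v(x)$ for all $v\in V$, and
\[
\sum_iw_i(x)^2=\frac1n\,e(x)^T\hat G^{-1}e(x)\le\frac{2\kappa}n .
\]
The matrix $\hat G$ is block diagonal, so $w_i(x)=0$ unless $X_i$ lies in the cube of $x$. The diagonal entry of $\hat G$ for the normalized indicator of this cube shows that it contains at most $\frac32nh^M$ design points. By the Cauchy--Schwarz inequality, $\sum_i|w_i(x)|\le(3\kappa h^M)^{1/2}\lessapprox1$.

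\emph{Variance.} We have $\|A(z)\|^2_{L^2(-1,1)}\lesssim\delta$, and the responses are independent given the design. The conditional variance of $\hat u_l(x,\cdot)$ in $L^2(-1,1)$ is thus at most $C\delta\kappa/(nR)\lessapprox\delta/(Nh^M)$.

\emph{Bias.} Fix a cube with center $x_0$. Let $P_g$ be the Taylor polynomial of degree $k$ of $g$ at $x_0$. On the cube, $|g-P_g|\lesssim h^s$, with $P_g=g$ if $s=\infty$, and $|P_g-g(x_0)|\le C_0h$ for a constant $C_0\ge1$. By Lemma~\ref{lem:red}(ii) and Young's inequality,
\[
\|\E A(g(x))-\E A(P_g(x))\|_{L^r(-1,1)}\lesssim h^s .
\]
Plancherel's identity gives $\|\varphi_1^{(d-1)}\|^2_{L^2(\Rr)}\le d!$. Hence the derivative of order $d$ of $z\mapsto A(z)$ has $L^2$ norm at most $2\delta^{1/2-d}\sqrt{d!}$. Define
\[
v(x)=\E\sum_{i<d}\frac{(P_g(x)-g(x_0))^i}{i!}A^{(i)}(g(x_0)).
\]
This is a polynomial in $x$ of degree at most $kd$, with coefficients in $L^2(-1,1)$. With $c_0=1/(\mathrm eC_0)$, Taylor's formula gives
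\[
\|\E A(P_g(x))-v(x)\|_{L^2(-1,1)}\le2(C_0h/\delta)^d\le2/N .
\]
Thus $\|u_l(x,\cdot)-v(x)\|_{L^r(-1,1)}\lesssim h^s+1/N$ throughout the cube. The weights reproduce $v$, so the bias is at most $1+\sum_i|w_i(x)|$ times this bound.
\end{proof}

From now on, we put $\rho=\min\{1/4,\,1/(2+t)\}$.

\begin{lemma}\label{lem:mle}
In the likelihood step, suppose that the $K$ pairs are independent, that $x_i$ has an arbitrary law $\nu_i$, and that $y_i$ has distribution function $F(x_i,\cdot)$ given $x_i$. Put $\nu=K^{-1}\sum_i\nu_i$. Then
\[
\E\int_\cd\int_\Rr\big(\sqrt{p^{\hat\pi}}-\sqrt{p^\pi}\big)^2\D y\,\nu(\mathrm dx)\lessapprox(K\delta^{1+t})^{-2\rho}.
\]
The same bound holds for $\E\int\|f_\delta^{\hat\pi}(x,\cdot)-f_\delta^\pi(x,\cdot)\|^2_{L^1(\Rr)}\,\nu(\mathrm dx)$.
\end{lemma}
\begin{proof}
The second claim follows from the first by the Cauchy--Schwarz inequality, because $f^{\hat\pi}_\delta-f_\delta^\pi=2(p^{\hat\pi}-p^\pi)$. The first is trivial if $K\delta^{1+t}<1$. We therefore assume
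\[
a:=(K\delta^{1+t})^{-1/(2+t)}\le1 .
\]
Then $2^{-J}\asymp a\delta$, $\,2^{Jt}/(K\delta)\asymp a^2$ and $J\lesssim\log N$. Write $p=p^\pi$ and $\hat p=p^{\hat\pi}$, and let $p_g$ correspond to the point mass at $g$. Let $P_K$ be the empirical measure of the $(x_i,Z_i)$, and $P$ its expectation.

\emph{Basic inequality.} We follow the argument of \cite[Section 4.1]{vdG}, which is also used in \cite{ZS21}. Let $\pi^*$ be the image of $\pi$ under rounding to $\cg_J$, and $p^*=p^{\pi^*}$. Joint convexity of the Kullback--Leibler divergence gives $\KL(p(x,\cdot)\|p^*(x,\cdot))\le2^{-2J}/(4\delta^2)\lesssim a^2$ for every $x$.

The function $\phi(u)=\log((1+u)/2)$ is $1$-Lipschitz on $[0,\infty)$ and satisfies $\phi(u)\ge\frac12\log u$. By the definition of $\hat\pi$,
\[
\E P_K\phi(\hat p/p)\ge\tfrac12\E P_K\log(p^*/p)\ge-Ca^2 .
\]
The divergence dominates the squared Hellinger distance, and $|\sqrt{(p+\hat p)/2}-\sqrt p|\ge\frac14|\sqrt{\hat p}-\sqrt p|$. Hence
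\[
-P\phi(\hat p/p)=\int\KL\Big(p\,\Big\|\,\frac{p+\hat p}2\Big)\D\nu\ge\frac1{16}\iint(\sqrt{\hat p}-\sqrt p)^2\D y\D\nu .
\]
It remains to bound $\E\sup_{\pi'}(P_K-P)\phi(p^{\pi'}/p)$. Let $\xi_i$ be independent uniform signs. By symmetrization and the contraction principle \cite[Section 11.3]{BLM}, this quantity is at most
\begin{equation}\label{eq:rad}
2\,\E\sup_{\pi'}\frac1K\sum_i\xi_i\frac{p^{\pi'}}p(x_i,Z_i)=2\,\E\max_{g\in\cg_J}\frac1K\sum_i\xi_i\frac{p_g}p(x_i,Z_i).
\end{equation}
The equality holds because the sum is linear in $\pi'$.

\emph{Chaining.} Let $g\in\cg_j$ have parent $g'$, and put $\Delta=(p_g-p_{g'})/p$. For $|z|\le1$ and all $y$, we have $\varphi_\delta(y-z)\lesssim q(y)/\delta$ and $|\varphi_\delta'(y-z)|\lesssim q(y)/\delta^2$. Since $p\ge q/2$, it follows that $|\Delta|\lesssim r_j/\delta$. Moreover,
\begin{equation}\label{eq:TV}
\|\varphi_\delta(\cdot-z)-\varphi_\delta(\cdot-z')\|_{L^1(\Rr)}\le\min\{2,|z-z'|/\delta\}.
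\end{equation}
Hence $P|\Delta|\lesssim r_j$ and $P\Delta^2\lesssim r_j^2/\delta$.

Expand $p_g/p$ in \eqref{eq:rad} along the tree. The root term has mean zero, and level $j$ has at most $e^{H_j}$ increments. Bernstein's inequality for a finite maximum \cite[Corollary 2.6 and Theorem 2.10]{BLM} bounds \eqref{eq:rad} by
\[
C\sum_{j=1}^Jr_j\Big(\sqrt{\frac{H_j}{K\delta}}+\frac{H_j}{K\delta}\Big)\lessapprox\max_{j\le J}\frac{r_j2^{jt/2}}{\sqrt{K\delta}},
\]
where we used $H_j/(K\delta)\lessapprox a^2\le1$. The sequence $r_j2^{jt/2}$ is nondecreasing while $2^{-j}\ge\delta$, and monotone afterwards. Its maximum is therefore at most $C\delta^{-t/2}+Ca2^{Jt/2}$. So \eqref{eq:rad} is $\lessapprox(K\delta^{1+t})^{-1/2}+a^2$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:fine}
The output of Algorithm~\ref{alg} satisfies
\[
\delta\,\E\|\bar f_\delta-f^\pi_\delta\|_{L^1(\cd\times\Rr)}\lessapprox\delta(N\delta^{1+t})^{-\rho}+
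\begin{cases}n^{-1/t},&t\ge2,\\ n^{-1/2}\delta^{1-t/2}+1/N,&t<2.\end{cases}
\]
For $\delta=\delta_l$, the same bound holds for $\E\|\bar f_{\delta_l}*W_l-u_l\|_1$.
\end{lemma}
\begin{proof}
\emph{Regret.} We use the following deterministic fact \cite[Theorem 2.2]{CL06}. Suppose that there are at most $e^H$ experts, and that their losses in each round lie in an interval of length $b$. Then exponential weights with rate $\sqrt{8H/n}/b$ incur, over $n$ rounds, a total averaged loss at most $b\sqrt{nH/2}$ above that of any expert. The interval may change from round to round, since adding a constant to all losses has no effect.

Two leaves below the same node of level $j-1$ are at distance at most $2^{3-j}$. By \eqref{eq:TV}, their losses $\cl_i$ differ by at most $8r_j$. We apply the fact at this node, with its children as experts and $\int\cl_i\D\pi_i^v$ as the loss of the child $v$. We then sum these inequalities along the path from the root to a leaf. Every $g\in\cb$ is within $2^{-J^*}$ of a leaf, so integrating over $g\sim\pi$ gives
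\begin{equation}\label{eq:regret}
\frac1n\sum_{i=1}^n\int\cl_i\D(\pi_i-\pi)\lesssim\sum_{j=1}^{J^*}r_j\sqrt{\frac{H_j}n}+\frac{2^{-J^*}}\delta .
\end{equation}
If $t\ge2$, then $\delta r_j2^{jt/2}\le2^{J^*(t/2-1)}\asymp n^{1/2-1/t}$. If $t<2$, then $\delta r_j2^{jt/2}\le\delta^{1-t/2}$. Thus $\delta$ times the right-hand side of \eqref{eq:regret} is bounded by the second term of the lemma.

\emph{From regret to error.} For a law $\pi'$ on $\cb$, put $E_i(\pi')=\|f^{\pi'}_\delta(X_i,\cdot)-f_\delta^\pi(X_i,\cdot)\|_{L^1(\Rr)}$. By the definition of $T_i$, with all densities evaluated at $X_i$,
\[
\|f_\delta^{\pi_i}-f_\delta^{\hat\pi_i}\|_{L^1(\Rr)}=\int T_i\,(f_\delta^{\pi_i}-f_\delta^\pi)\D y+\int T_i\,(f_\delta^\pi-f_\delta^{\hat\pi_i})\D y\le\int\cl_i\D(\pi_i-\pi)+E_i(\hat\pi_i).
\]
The triangle inequality then yields
\begin{equation}\label{eq:step}
E_i(\pi_i)\le\int\cl_i\D(\pi_i-\pi)+2E_i(\hat\pi_i).
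\end{equation}
Since $\pi_i$ is independent of $X_i$, the left-hand side has expectation $\E\|f_\delta^{\pi_i}-f_\delta^\pi\|_{L^1(\cd\times\Rr)}$.

The blocks formed by a design point and its $R$ variables $Z$ are i.i.d., and $\hat\pi_i$ is a symmetric function of the first $i$ blocks. Consequently,
\[
\E E_i(\hat\pi_i)=\E\,\frac1i\sum_{j\le i}E_j(\hat\pi_i)\lessapprox(iR\delta^{1+t})^{-\rho}.
\]
The last bound is Lemma~\ref{lem:mle}, applied conditionally on the design with point masses as the laws of the inputs. As $\rho<1$, its average over $i\le n$ is $\lessapprox(N\delta^{1+t})^{-\rho}$. Averaging \eqref{eq:step} over $i$ and using the convexity of the norm proves the first claim.

The second claim follows from \eqref{eq:W} and Young's inequality. For $l=0$, we use $\|W_0\|_\infty=1$ and the fact that $y$ ranges over $[-1,1]$.
\end{proof}

We can now assemble the upper bounds.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rep}]
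By \eqref{eq:tel} and Lemma~\ref{lem:red},
\begin{equation}\label{eq:sum}
\E\varepsilon_r\lesssim\frac1N+\sum_{l=0}^L\E\|\hat u_l-u_l\|_r
\end{equation}
for admissible $r$. Take $r=1$. As $L\lesssim\log N$, it suffices to bound each term.

If $t\ge2$, Lemma~\ref{lem:fine} gives the bound $(\delta_l/N)^{1/(2+t)}+n^{-1/t}$, as required.

Let $t<2$, and put $\epsilon_*=\delta_*^{(M+2-t)/2}$. By \eqref{eq:dstar}, we have $1/N\le\delta_*^{2M+1-t}$ and $1/n\le\delta_*^M$. For $\delta_l<\delta_*$, the bound of Lemma~\ref{lem:fine} is
\[
N^{-1/4}\delta_l^{(3-t)/4}+n^{-1/2}\delta_l^{1-t/2}+1/N\le2\epsilon_*+1/N .
\]
For $\delta_l\ge\delta_*$, the choice \eqref{eq:h} satisfies $h_n\le h\le c_0\delta_l$, so Lemma~\ref{lem:coarse} applies. For $s<\infty$, its bias term obeys $h^s\lessapprox n^{-1/t}+N^{-1/(2+t)}$. Its stochastic term obeys
\[
\Big(\frac{\delta_l}{Nh^M}\Big)^{1/2}\lesssim N^{-1/(2+t)}+N^{-1/2}\delta_l^{(1-M)/2}\le N^{-1/(2+t)}+\epsilon_* .
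\]
Finally, \eqref{eq:dstar} gives
\[
\epsilon_*\lessapprox N^{-\frac{M+2-t}{2(2M+1-t)}}+n^{-\frac{M+2-t}{2M}} .
\]
By \eqref{eq:ab}, every term is therefore $\lessapprox N^{-\alpha}+n^{-\beta}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:seed} and \ref{thm:w2}]
\emph{Seed control.} We may assume that $N$ is large. For $s=\infty$, the estimate \eqref{eq:ML} is unbiased with pointwise variance at most $1/m_0$, which gives the rate $N^{-1/2}$.

Let $s<\infty$. Since $\Sigma=o(\sqrt N)$, we have $m_j\asymp N2^{-j(M+s)/2}/\Sigma$ for all $j\le L'$. The mean of $\tilde F(x,\cdot)$ is the distribution function of $I_{L'}g(x)$. By Lemma~\ref{lem:red}(ii), $\|\E\tilde F-F\|_r\lesssim2^{-L's}\asymp N^{-1/(1+t)}$ for admissible $r$. Each difference of indicators at level $j$ has squared $L^2$ norm $O(2^{-js})$. By independence,
\[
\E\|\tilde F-\E\tilde F\|_2^2\lesssim\sum_{j=0}^{L'}\frac{2^{-js}}{m_j}\lesssim\frac{\Sigma^2}N .
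\]
The ratio $\Sigma/\sqrt N$ is of order $N^{-1/2}$ if $s>M$, of order $N^{-1/2}\log N$ if $s=M$, and of order $N^{-1/(1+t)}$ if $s<M$. Lemma~\ref{lem:red}(i) gives the bound for both error measures.

\emph{The error $\varepsilon_2$ for $n=N$.} Let $\pi\in\cs_\Lambda$. We keep the coarse-scale estimates, for which Lemma~\ref{lem:coarse} covers $r=2$. At a fine scale $\delta=\delta_l$, we replace Algorithm~\ref{alg} by the likelihood estimate $\hat\pi$ from all $N$ runs. Lemma~\ref{lem:mle} applies with $\nu$ uniform.

For $l\ge1$, put $\check f=\min\{f_\delta^{\hat\pi},\Lambda\}$ and $\hat u_l=\check f*W_l$. Since $f^\pi_\delta\le\Lambda$, the truncation moves the estimate toward $f_\delta^\pi$. Both $\check f$ and $f^\pi_\delta$ are bounded by $\Lambda$, so
\[
|\check f-f^\pi_\delta|\lesssim\big|\sqrt{p^{\hat\pi}}-\sqrt{p^\pi}\big| .
\]
Young's inequality gives $\E\|\hat u_l-u_l\|_2\lessapprox\delta(N\delta^{1+t})^{-\rho}$. For $l=0$, take $\hat u_0=f_1^{\hat\pi}*W_0$. The same bound then follows from the second claim of Lemma~\ref{lem:mle}. Thus the bound of Lemma~\ref{lem:fine} holds in $\|\cdot\|_2$, and the computation following \eqref{eq:sum} applies with $r=2$.

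The upper bound for $\varepsilon_1$ on $\cs_\Lambda$ is immediate from $\cs_\Lambda\subset\cs$.
\end{proof}

\subsection{Lower bounds}
\label{app:low}
All simulators in this section belong to $\cs_4$, and $\varepsilon_2\ge\varepsilon_1$. The lower bounds of Theorem~\ref{thm:w2} are therefore proved together with those of Theorems~\ref{thm:rep} and \ref{thm:seed}. The construction uses nearly orthogonal ridge functions, in the spirit of the entropy lower bounds for shallow networks \cite{SX}.

Let $\Psi$ be the derivative of order $M$ of the bump $v\mapsto\exp(-1/(v(1-v)))\one_{(0,1)}(v)$. This bump is of Gevrey class $2$, so the Fourier transform of $\Psi$ satisfies
\begin{equation}\label{eq:gev}
|\hat\Psi(\xi)|\le C|\xi|^M\exp(-c|\xi|^{1/2}).
\end{equation}
For $s<\infty$, let $\chi$ be a nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^M$. For $s=\infty$, let $\chi\equiv1$.

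The construction has four parameters:
\begin{itemize}
\item a width $\delta$ such that $1/(2\delta)$ is an integer;
\item a side length $h$ such that $1/h$ is an integer, with $h=1$ if $s=\infty$;
\item an amplitude $a\in(0,1]$, with $a\delta\le h^s$ if $s<\infty$;
\item a set $B$ of slopes, which is either $\{0\}$ or, provided that $h\ge\delta$, the lattice $(\delta/h)\mathbb Z^M\cap[0,1/(4M)]^M$.
\end{itemize}
Divide $\cd$ into cubes $\mathsf C$ of side $h$, and let $\chi_{\mathsf C}$ be $\chi$ rescaled to $\mathsf C$. Let $\tau=(\tau_{b,j,\mathsf C})$ be a vector of signs indexed by $b\in B$, $0\le j<1/(2\delta)$ and the cubes. Its length is
\[
D=|B|/(2\delta h^M).
\]
For a small constant $\theta>0$ and $v\in[0,1/2]$, define
\[
G_{b,x}(v)=v+\theta a\delta\sum_{j,\mathsf C}\tau_{b,j,\mathsf C}\,\chi_{\mathsf C}(x)\,\Psi(v/\delta-j).
\]
If $\theta\|\Psi'\|_\infty\le1/2$, then $G_{b,x}'\in[1/2,3/2]$, and $G_{b,x}$ maps each interval $[j\delta,(j+1)\delta]$ onto itself.

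The simulator $\pi_\tau$ is as follows. With probability $1/2$, the trajectory is a constant drawn uniformly from $[-1,1]$. Otherwise, we draw $b$ uniformly from $B$ and $U$ uniformly from $[0,1/2]$, and set
\[
g(x)=b\cdot x+G_{b,x}^{-1}(U).
\]
We denote its response distribution function and density by $F_\tau$ and $f_\tau$. The symbols $F_0$ and $f_0$ correspond to replacing $\tau$ by the zero vector.

\begin{lemma}\label{lem:valid}
For $\theta$ small enough, $\pi_\tau$ and $\pi_0$ belong to $\cs_4$. Moreover, $F_\tau=F_0+S\tau$, where $S$ is the linear map
\[
(Sv)(x,y)=\frac{\theta a\delta}{|B|}\sum_{b,j,\mathsf C}v_{b,j,\mathsf C}\,\chi_{\mathsf C}(x)\,\Psi\Big(\frac{y-b\cdot x}\delta-j\Big),\qquad v\in\Rr^D .
\]
\end{lemma}
\begin{proof}
The distribution function of $G^{-1}_{b,x}(U)$ is $2G_{b,x}$ on $[0,1/2]$. This gives the formula for $F_\tau$ and the bounds $1/4\le f_\tau\le7/4$ on $[-1,1]$, which also hold for $f_0$.

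Let $\Gamma(u,z)$ be the solution $v$ of $v+z\Psi(v)=u$. For $u\in[0,1]$ and $|z|\,\|\Psi'\|_\infty\le1/2$, this is a smooth function, and $\Gamma(u,0)=u$. Writing $U=\delta(j+u)$, we obtain
\[
g(x)=b\cdot x+U+\delta\sum_{\mathsf C}\big[\Gamma\big(u,\theta a\tau_{b,j,\mathsf C}\chi_{\mathsf C}(x)\big)-u\big].
\]
If $s=\infty$, this function is affine with values in $[0,3/4]$. If $s<\infty$, the terms of the sum have disjoint compact supports, and their derivatives of order $i\le k+1$ are $O(\theta ah^{-i})$. By interpolation, the H\"older norm of $g-b\cdot x-U$ is at most $C\theta a\delta h^{-s}\le C\theta$. The H\"older norm of $b\cdot x+U$ is at most $3/4$. Hence $g\in\cb$ for small $\theta$.
\end{proof}

From now on, $\tau$ is uniform on $\{-1,1\}^D$. For a given strategy, let $\mathcal I$ be the mutual information between $\tau$ and the record of the experiment, which includes the auxiliary randomness. We use Talagrand's inequality \cite[Chapter 4]{Ledoux}: if $Z:\Rr^D\to\Rr$ is convex and $\ell$-Lipschitz for the Euclidean norm, then
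\begin{equation}\label{eq:tal}
\mathbb P\big(|Z(\tau)-\E Z(\tau)|\ge u\big)\le C\exp(-cu^2/\ell^2).
\end{equation}

\begin{lemma}\label{lem:fano}
There are constants $c_1,D_0>0$ such that $D\ge D_0$ and $\mathcal I\le c_1D$ imply
\[
\sup_\tau\E_{\pi_\tau}\varepsilon_1\gtrsim\epsilon:=a\delta\,|B|^{-1/2}.
\]
\end{lemma}
\begin{proof}
\emph{Typical size.} At each $(x,y)$, at most $|B|$ terms of $S\tau$ are nonzero. By the inequalities of Khintchine and Cauchy--Schwarz,
\[
\E|S\tau(x,y)|\gtrsim\frac{a\delta}{|B|^{3/2}}\sum_{b,j,\mathsf C}\chi_{\mathsf C}(x)\Big|\Psi\Big(\frac{y-b\cdot x}\delta-j\Big)\Big| .
\]
Each of the $D$ summands has integral $ch^M\delta$. Hence $\E\|S\tau\|_1\gtrsim\epsilon$.

\emph{Near orthogonality.} Fix a cube $\mathsf C$ and put $m_b(\xi)=\sum_jv_{b,j,\mathsf C}\,e^{-\mathrm ij\xi}$. For $x\in\mathsf C$, Plancherel's identity in $y$ gives
\[
\int|Sv(x,y)|^2\D y\lesssim\frac{a^2\delta^3}{|B|^2}\int_\Rr|\hat\Psi(\xi)|^2\,\Big|\sum_bm_b(\xi)\,e^{-\mathrm i\xi\,b\cdot x/\delta}\Big|^2\D\xi .
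\]
Since $b/\delta\in h^{-1}\mathbb Z^M$, the exponentials are orthogonal in $x$ on every cube of side $2\pi h/|\xi|$. The cube $\mathsf C$ is covered by $\lceil|\xi|/(2\pi)\rceil^M$ such cubes. Therefore
\[
\int_{\mathsf C}\Big|\sum_bm_b(\xi)\,e^{-\mathrm i\xi\,b\cdot x/\delta}\Big|^2\D x\le h^M\Big(1+\frac{2\pi}{|\xi|}\Big)^M\sum_b|m_b(\xi)|^2 .
\]
The functions $m_b$ are $2\pi$-periodic. By \eqref{eq:gev}, the $2\pi$-periodization of $|\hat\Psi(\xi)|^2(1+2\pi/|\xi|)^M$ is bounded. Applying Parseval's identity to $m_b$ and summing over the cubes, we obtain
\begin{equation}\label{eq:op}
\|Sv\|_1^2\le2\|Sv\|_2^2\lesssim\frac{a^2\delta^3h^M}{|B|^2}|v|^2\asymp\frac{\epsilon^2}D|v|^2 .
\end{equation}

\emph{Small balls.} For a fixed $\hat F$, the function $Z(v)=\|F_0+Sv-\hat F\|_1$ is convex. By \eqref{eq:op}, it is $C\epsilon D^{-1/2}$-Lipschitz. As $Z(\tau)+Z(-\tau)\ge2\|S\tau\|_1$, we have $\E Z(\tau)\ge2c_2\epsilon$ for a constant $c_2>0$. Thus \eqref{eq:tal} gives $\mathbb P(Z(\tau)\le c_2\epsilon)\le Ce^{-cD}$, uniformly in $\hat F$.

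We conclude with Fano's argument, in the form of \cite{CGZ}. Apply the data processing inequality to the event $\{\varepsilon_1\le c_2\epsilon\}$, under the joint law of $\tau$ and the record and under the product of their laws. This gives
\[
\mathbb P(\varepsilon_1\le c_2\epsilon)\le\frac{\mathcal I+\log2}{cD-\log C}.
\]
The right-hand side is at most $1/2$ for suitable $c_1$ and $D_0$.
\end{proof}

The three kinds of data differ only in how large $\mathcal I$ can be.

\begin{lemma}\label{lem:info}
Consider a strategy with $N$ runs.
\begin{enumerate}
\item[(i)] With independent seeds, $\mathcal I\lesssim Na^2/|B|$.
\item[(ii)] With independent seeds and at most $n$ distinct inputs, $\mathcal I\lesssim n\delta^{-1}\log^3(N/\delta)$.
\item[(iii)] With seed control, $\mathcal I\le N\log2$. If, in addition, $B=\{0\}$, $\delta=1/2$ and at most $n$ distinct inputs are used, then $\mathcal I\le n\log2$.
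\end{enumerate}
\end{lemma}
\begin{proof}
The mutual information is at most the average over $\tau$ of the divergence from the law of the record to any fixed reference law. Also, $\KL(f\|f')\le4\|f-f'\|^2_{L^2(-1,1)}$ for densities on $[-1,1]$ with $f'\ge1/4$.

(i) Take the law under $\pi_0$ as reference, and put $Z_x(v)=\|\partial_ySv(x,\cdot)\|_{L^2(-1,1)}$. The chain rule gives
\[
\mathcal I\le4N\,\E\sup_xZ_x(\tau)^2 .
\]
If $B=\{0\}$, then $|\partial_yS\tau|\lesssim a$, and we are done. Otherwise $h\ge\delta$. For fixed $x$, independence of the signs gives $\E Z_x(\tau)^2\lesssim a^2/|B|$. At most $|B|$ terms overlap at any $y$, so the Cauchy--Schwarz inequality gives $Z_x(v)^2\lesssim a^2\delta|v|^2/|B|$. Thus $Z_x$ is a seminorm with Lipschitz constant $Ca(\delta/|B|)^{1/2}$.

Since $h\ge\delta$, the map $x\mapsto Z_x(\tau)$ is $Ca/\delta$-Lipschitz. Up to an error $Ca|B|^{-1/2}$, we may therefore restrict $x$ to a grid of mesh $\delta|B|^{-1/2}$. This grid has at most $\delta^{-C}$ points. By \eqref{eq:tal} and a union bound,
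\[
\E\sup_xZ_x(\tau)^2\lesssim\frac{a^2}{|B|}\big(1+\delta\log(1/\delta)\big)\lesssim\frac{a^2}{|B|}.
\]

(ii) We use a covering argument in the manner of \cite{YB}. Fix $x$. By \eqref{eq:gev}, the Fourier coefficient of index $i$ of $f_\tau(x,\cdot)-f_0(x,\cdot)$ on $[-1,1]$ is at most $C\exp(-c|\delta i|^{1/2})$ in modulus. The indices $|i|>C\delta^{-1}\log^2(N/\delta)$ thus contribute at most $N^{-1/2}/4$ in $L^2$ norm. The remaining part lies in a ball of radius $C$, in a space of dimension $O(\delta^{-1}\log^2(N/\delta))$. Hence the finite family $\{f_\tau(x,\cdot)\}_\tau$ can be split into at most $\mathcal K$ classes of $L^2$ diameter at most $N^{-1/2}$, where
\[
\log\mathcal K\lesssim\delta^{-1}\log^3(N/\delta).
\]
Choose a representative in each class. There are finitely many possible partitions, so these choices can be made measurably in $x$.

Enlarge the record by the class label of $f_\tau(x,\cdot)$ at the first visit to each input $x$. This can only increase $\mathcal I$. As reference, run the same strategy with labels drawn uniformly from $\{1,\dots,\mathcal K\}$, and with responses drawn from the representative of the labeled class, or from $f_0$ if that class is empty. By the chain rule, each label contributes $\log\mathcal K$ to the divergence, and each response at most $4/N$. Hence $\mathcal I\le n\log\mathcal K+4$.

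(iii) Condition on the auxiliary randomness and on the variables that generate each trajectory, namely the mixture component, the constant level, $b$ and $U$. These are independent of $\tau$, so conditioning on them does not decrease the mutual information. Given them, a run depends on at most one coordinate of $\tau$, whose index is determined by the input and the seed. The record is then the output of a binary decision tree of depth $N$, and its entropy is at most $N\log2$. If $B=\{0\}$ and $\delta=1/2$, there is one sign per cube. At most $n$ signs are then read, and the entropy is at most $n\log2$.
\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:rep}--\ref{thm:w2}]
In the first three constructions, $C'$ is a constant large enough that $D\ge D_0$ and $\mathcal I\le c_1D$, so that Lemma~\ref{lem:fano} applies.

\emph{One layer.} For $s<\infty$, take $B=\{0\}$, $\delta=1/2$ and $a=h^s$. Then $D=h^{-M}$ and $\epsilon\asymp h^s$.
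\begin{itemize}
\item With independent seeds, Lemma~\ref{lem:info}(i) gives $\mathcal I\lesssim Nh^{2s}$. The choice $1/h=\lceil C'N^{1/(2s+M)}\rceil$ yields the lower bound $N^{-1/(2+t)}$.
\item With at most $n$ inputs, and even with seed control, Lemma~\ref{lem:info}(iii) gives $\mathcal I\le n\log2$. The choice $1/h=\lceil C'n^{1/M}\rceil$ yields the lower bound $n^{-1/t}$.
\end{itemize}

\emph{Crossing layers.} For $s\in(1,\infty]$, take $a=1$ and $h=1/\lfloor\delta^{-1/s}\rfloor$. Then $\delta\le\delta^{1/s}\le h\le2\delta^{1/s}$. Let $B$ be the lattice. We obtain
\[
|B|\asymp\delta^{t-M},\qquad D\asymp\delta^{-M-1},\qquad\epsilon\asymp\delta^{(M+2-t)/2}.
\]
\begin{itemize}
\item With independent seeds, Lemma~\ref{lem:info}(i) gives $\mathcal I/D\lesssim N\delta^{2M+1-t}$. The choice $1/(2\delta)=\lceil C'N^{1/(2M+1-t)}\rceil$ yields the lower bound $N^{-(M+2-t)/(2(2M+1-t))}$.
\item With independent seeds and at most $n\le N$ inputs, Lemma~\ref{lem:info}(ii) gives $\mathcal I/D\lesssim n\delta^M\log^3(N/\delta)$. The choice $1/(2\delta)=\lceil C'(n\log^3N)^{1/M}\rceil$ makes this $O(C'^{-M}\log^3C')$. It yields the lower bound $(n\log^3N)^{-(M+2-t)/(2M)}$.
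\end{itemize}

These four bounds prove the lower bound of Theorem~\ref{thm:rep}. Indeed, only the first construction is needed for $t\ge2$. For $t<2$ and $1<s<\infty$, both are available. If $t<2$ and $s\le1$, then $M=1$ and $1\le t<2$, so both minima in \eqref{eq:ab} are attained by their first entries. If $s=\infty$, both are attained by their second entries.

\emph{Parallel layers.} For $s<\infty$, take $B=\{0\}$, $a=1$ and $h=1/\lfloor\delta^{-1/s}\rfloor$. Then $D\asymp\delta^{-1-t}$ and $\epsilon=\delta$. By Lemma~\ref{lem:info}(iii), the choice $1/(2\delta)=\lceil C'N^{1/(1+t)}\rceil$ yields the lower bound $N^{-1/(1+t)}$ for strategies with seed control.

\emph{Constant trajectories.} Finally, suppose that at most $m$ seeds are used. Consider the two simulators whose trajectories are constants with densities $\frac12\big(1\pm\operatorname{sign}(y)/(4\sqrt m)\big)$ on $[-1,1]$. Their response laws are at Wasserstein distance of order $m^{-1/2}$. The record is a randomized function of $m$ i.i.d.\ values, and the divergence between the two laws of these values is less than $1/2$. Pinsker's inequality and Le Cam's two-point bound give the lower bound $cm^{-1/2}$.

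Together with the bound $n^{-1/t}$, this proves Theorem~\ref{thm:seed}(ii). Taking $m=N$ and combining with the parallel layers proves the lower bound in Theorem~\ref{thm:seed}(i).
\end{proof}

\end{document}
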